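# The Value of Exogenous Contexts in Volatile Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Volatile contextual Gaussian process bandits model long-term care in which the patient's context and the admissible treatments both change over time. Celik and Tekin (2021) proved a regret bound of order $\sqrt{T\gamma_T^{vol}}$ for their VCGP-UCB algorithm when these changes are exogenous. We ask what exogeneity is worth. For any kernel that separates the treatments, we show that the same algorithm has expected regret $\tilde O(T^{1/3}(\gamma_T^{vol})^{2/3})$. For a fixed finite treatment set, $d$-dimensional contexts and a Matérn kernel of smoothness $\nu>1$, we determine the optimal regret exponent. It is $(\nu+d-1)/(3\nu+d-1)$ for exogenous contexts and $(\nu+d-1)/(2\nu+d-1)$ for contexts that may react to past responses. Both are below the known exponent $(\nu+d)/(2\nu+d)$. For the squared exponential kernel, they are $1/3$ and $1/2$. VCGP-UCB attains all four rates up to logarithmic factors, and our lower bounds hold for every policy under the given prior.

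## 1. Introduction

A patient with a chronic disease is treated many times, under circumstances that keep changing. In type 1 diabetes, each meal brings a new context and a new list of acceptable insulin doses. Celik and Tekin (2021) describe this as a Gaussian process (GP) bandit with finitely many volatile arms. Their algorithm, VCGP-UCB, has regret $\tilde O(\sqrt{T\gamma_T^{vol}})$ on every fixed context sequence, where $\gamma_T^{vol}$ is the largest information gain that admissible choices can produce.

They distinguish their model from safe optimization by its *exogenous* volatility. Their confidence argument, however, works equally well when contexts and admissible sets react to the patient's responses. Does exogeneity make learning easier, and by how much?

**Regret as the cost of near ties.** With finitely many treatments, a small mistake is possible only where two treatments are almost equally good. Under a smooth prior, such contexts lie near a hypersurface, so accurate learning is needed in only $d-1$ dimensions. Moreover, exogenous contexts cannot aim at this hypersurface, because its position is random. These two facts give our upper bounds.

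Exogenous contexts can still *drift slowly across* the hypersurface. A learner approaching it from one side must then pay for every observation of the treatment that is about to become optimal. This gives a matching lower bound.

**Our contribution and comparison with related works.** We give a cube-root bound for general kernels (Theorem 1), sharper bounds for Matérn kernels (Theorem 2), and matching lower bounds (Theorems 3 and 4). Table 1 lists the exponents.

*Table 1. Exponent of $T$ in the worst-case expected regret, for a fixed finite treatment set.*

| Kernel | Earlier upper bound | Endogenous contexts (this work, tight) | Exogenous contexts (this work, tight) |
|---|---|---|---|
| Matérn, $\nu>1$ | $\frac{\nu+d}{2\nu+d}$ | $\frac{\nu+d-1}{2\nu+d-1}$ | $\frac{\nu+d-1}{3\nu+d-1}$ |
| Squared exponential | $1/2$ | $1/2$ | $1/3$ |

To our knowledge, the best earlier guarantees for GP bandits with arbitrary contexts or changing action sets are of order $\sqrt{T\gamma}$, with $\gamma$ an information gain (Krause & Ong, 2011; Russo & Van Roy, 2014; Celik & Tekin, 2021; Nika et al., 2021). This order is essentially optimal for the worst function in a ball of the reproducing kernel Hilbert space (Ma & Scarlett, 2026), but such lower bounds do not apply to a draw from the prior.

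Faster Bayesian rates are known without contexts. Lai (1987) and Atsidakou et al. (2023) integrate gap-dependent bounds over the prior. Scarlett (2018) and Iwazaki (2025) use the shape of a sample path near its maximizer. We borrow both ideas, and localize to the set of ties in place of a single point.

Another line of work assumes random contexts. Splitting rounds by the size of their gap is standard under margin conditions (Rigollet & Zeevi, 2010), and Raghavan et al. (2023) obtain $\tilde O(T^{1/3})$ Bayesian regret in linear bandits with randomly perturbed contexts. For Hölder rewards, i.i.d. contexts, a linear margin and regular decision regions, Hu et al. (2022) obtain the exponent $d/(2\nu+d)$. Our upper bounds need no context distribution or margin assumption, and our lower bounds show that this smaller exponent is unattainable in our model. The role of the boundary dimension $d-1$ is familiar from active learning (Castro & Nowak, 2008).

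## 2. Problem Formulation

Let $S$ be a finite treatment set with $|S|\ge2$, let $Z$ be a context set, and put $X=S\times Z$. The reward function $f$ is drawn from a known $GP(0,k)$ with $k(x,x)\le1$.

In round $t\le T$, the learner sees a context $z_t$ and a nonempty admissible set $S_t\subseteq S$. It picks $s_t\in S_t$ and observes $y_t=f(x_t)+\eta_t$, where $x_t=(s_t,z_t)$ and the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The regret is

$$R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{s\in S_t}f(s,z_t)-f(x_t).$$

Probabilities and expectations include the draw of $f$.

A *schedule* is a rule that produces $(z_t,S_t)$ from the past contexts, treatments and rewards, and from private randomness. It has no other access to $f$. We consider three nested classes.

- In a **fixed schedule**, the sequence $(z_t,S_t)_{t\le T}$ is deterministic. This is the setting of Celik and Tekin (2021).
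- With **exogenous contexts**, the sequence $(z_t)$ is drawn in advance, independently of $f$ and the noise. The sets $S_t$ may react to the past.
- With **endogenous contexts**, there is no restriction.

A policy may be randomized, and may know $T$ and the schedule rule. In particular, it may know a fixed schedule entirely in advance.

For a sequence $A$ of points with kernel matrix $K_A$, the information gain is $I(A)=\frac12\log\det(I+\sigma^{-2}K_A)$. Let $\gamma_T$ be its supremum over $X^T$. For a fixed schedule, let $\gamma_T^{vol}$ be its maximum over $\prod_t(S_t\times\{z_t\})$.

Theorem 1 allows general kernels. The other theorems use the following assumption.

**Assumption 1.** *We have $S\subset\mathbb R$, $Z=[0,1]^d$ and $k=k_0+k_{lin}$. Here $k_{lin}$ is a linear kernel, possibly zero. The kernel $k_0$ on $\mathbb R^{1+d}$ is Matérn with $\nu>1$ or squared exponential (SE), with arbitrary positive variance and length scales.*

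Under this assumption, define

$$p=1+\frac{d-1}{\nu}\quad\text{(Matérn)},\qquad p=1\quad\text{(SE)}.$$

The last two columns of Table 1 are $p/(p+1)$ and $p/(p+2)$. Positive constants $c,C$ may depend on $k,S,d,\sigma$ and may change between lines. The notation $\tilde O$ also hides powers of $\log T$, and we take $T\ge2$.

## 3. Volatile CGP-UCB Algorithm

Under any schedule and policy, the conditional law of $f$ given the past and $(z_t,S_t,s_t)$ is the usual GP posterior after $t-1$ observations. After $t$ observations, the posterior mean and variance are

$$\mu_t(x)=\boldsymbol k_t(x)^\top(K_t+\sigma^2I)^{-1}\boldsymbol y_t,\qquad \sigma_t^2(x)=k(x,x)-\boldsymbol k_t(x)^\top(K_t+\sigma^2I)^{-1}\boldsymbol k_t(x).$$

Here $\boldsymbol k_t(x)=[k(x_i,x)]_{i\le t}$, $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\boldsymbol y_t=[y_i]_{i\le t}$. We analyze the algorithm without modification.

**Algorithm 1: VCGP-UCB (Celik & Tekin, 2021).** Given $\delta\in(0,1)$, set $\beta_t=2\log(|S|t^2\pi^2/(6\delta))$. In each round $t$:

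1. Receive $z_t$ and $S_t$.
2. Give a treatment $s_t\in S_t$ that maximizes $\mu_{t-1}(s,z_t)+\beta_t^{1/2}\sigma_{t-1}(s,z_t)$.
3. Record $y_t$ and update the posterior.

## 4. Theoretical Analysis

### 4.1. Main Regret Bounds

Our first result adds one condition to the original setting: admissible treatments must differ under the prior.

**Theorem 1.** *Consider a fixed schedule such that $\operatorname{Var}(f(s,z_t)-f(s',z_t))\ge\rho^2>0$ for all $t$ and all distinct $s,s'\in S_t$. Put*

$$L=\frac{11\sqrt{\log|S|}}{\rho^2},\qquad B=C_1\beta_T\gamma_T^{vol},\qquad C_1=\frac{8}{\log(1+\sigma^{-2})}.$$

*With probability at least $1-2\delta$, VCGP-UCB satisfies*

$$R_T\le2(LT/\delta)^{1/3}B^{2/3}.$$

*When run with $\delta=1/(|S|T^2)$, it satisfies $\mathbb ER_T\le2(LT)^{1/3}B^{2/3}+2$.*

For Matérn kernels, most of the information gain comes from contexts without a near tie. Discarding those contexts gives a better bound.

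**Theorem 2.** *Under Assumption 1, VCGP-UCB with $\delta=1/(|S|T^2)$ satisfies*

$$\mathbb ER_T=\tilde O\big(T^{p/(p+1)}\big)$$

*uniformly over all schedules, and*

$$\mathbb ER_T=\tilde O\big(T^{p/(p+2)}\big)$$

*uniformly over schedules with exogenous contexts.*

The next two theorems show that neither exponent can be improved.

**Theorem 3.** *Under Assumption 1, the following hold for all sufficiently large $T$.*

*(a) There is a fixed schedule on which every policy has $\mathbb ER_T\ge cT^{p/(p+2)}$.*

*(b) For each $\delta\in[CT^{-1/2},c]$, there is a fixed schedule on which every policy has $\Pr\{R_T\ge c(T/\delta)^{1/3}\}\ge\delta$.*

**Theorem 4.** *Under Assumption 1, the following hold for all sufficiently large $T$.*

*(a) There is a schedule with endogenous contexts on which every policy has $\mathbb ER_T\ge cT^{p/(p+1)}$.*

*(b) There is a schedule with i.i.d. uniform contexts on which every policy has $\mathbb ER_T\ge cT^{p/(p+2)}$.*

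By Theorem 4(b), reactive admissible sets alone can make i.i.d. contexts as hard as the worst fixed sequence.

Theorem 3(b) shows that the factor $\delta^{-1/3}$ in Theorem 1 is necessary. At $\delta\asymp T^{-1/2}$, it forces regret of order $\sqrt T$. A bound that is only logarithmic in $1/\delta$, like the original one, therefore cannot reveal the cube root.

**Remark 1.** The power $2/3$ of the information gain is also sharp. Take $M$ independent copies of an SE model on disjoint context sets, and apply Theorem 3(a) to each for $\lfloor T/M\rfloor$ rounds. Then $\rho$ is constant and $\gamma_T^{vol}=\tilde O(M)$. Once $T/M$ is large, every policy has expected regret at least $cT^{1/3}M^{2/3}$.

### 4.2. Proof of Theorem 1

**Lemma 1** (Srinivas et al., 2012, Lemmas 5.1–5.4; Celik & Tekin, 2021, Lemmas 1–4). *For VCGP-UCB, there is an event $\mathcal E$ of probability at least $1-\delta$ on which*

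$$r_t\le2\beta_T^{1/2}\sigma_{t-1}(x_t)\ \text{ for all }t\le T,\qquad \sum_{t\le T}r_t^2\le C_1\beta_T I(x_1,\dots,x_T).$$

This holds for every schedule. Its only probabilistic step is that, given the past and $z_t$, each $f(s,z_t)$ leaves its confidence interval with probability at most $e^{-\beta_t/2}$.

Let $\Delta_t$ be the difference between the two largest values of $f(s,z_t)$ over $s\in S_t$. Set $\Delta_t=\infty$ if $|S_t|=1$.

**Lemma 2.** *In the setting of Theorem 1, $\Pr\{\Delta_t\le\varepsilon\}\le L\varepsilon$ for every $\varepsilon>0$.*

*Proof.* We use the softmax calculation from Gaussian comparison inequalities (Chatterjee, 2005). For $s\in S_t$, let $W_s=f(s,z_t)$ and $\pi_s=e^{W_s/\varepsilon}/\sum_{s'}e^{W_{s'}/\varepsilon}$. Since $\mathbb E\max_sW_s\le\sqrt{2\log|S|}$, Gaussian integration by parts gives

$$\sqrt{2\log|S|}\ge\mathbb E\sum_s\pi_sW_s=\frac1{2\varepsilon}\sum_{s,s'}\operatorname{Var}(W_s-W_{s'})\,\mathbb E[\pi_s\pi_{s'}]\ge\frac{\rho^2}{2\varepsilon}\,\mathbb E\Big[1-\sum_s\pi_s^2\Big].$$

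If $\Delta_t\le\varepsilon$, then $\sum_s\pi_s^2\le\max_s\pi_s\le e/(1+e)$. The last expectation is therefore at least $\Pr\{\Delta_t\le\varepsilon\}/(1+e)$. Finally, $2\sqrt2(1+e)<11$. □

If $0<r_t\le\varepsilon$, then $\Delta_t\le\varepsilon$. If $r_t>\varepsilon$, then $r_t\le r_t^2/\varepsilon$. Hence, on $\mathcal E$,

$$R_T\le\varepsilon\,|\{t:\Delta_t\le\varepsilon\}|+B/\varepsilon.\tag{1}$$

By Lemma 2 and Markov's inequality, the count in (1) is at most $LT\varepsilon/\delta$ with probability at least $1-\delta$. Choosing $\varepsilon=(B\delta/(LT))^{1/3}$ proves the first claim.

For the second, take expectations in (1) with $\varepsilon=(B/(LT))^{1/3}$. Since $\mathbb Er_t^2\le4|S|$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal E^c$ by $2T\sqrt{|S|\delta}=2$. □

### 4.3. Proof of Theorem 2

From now on, Assumption 1 is in force. We use three standard facts (Adler & Taylor, 2007, Chapters 1–2; Kanagawa et al., 2018, Section 2).

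**(F1)** The kernel $k_0$ has an everywhere positive spectral density $\varphi$, so it is strictly positive definite. By stationarity, there is $\rho>0$ with $\operatorname{Var}(f(s,z)-f(s',z))\ge\rho^2$ for all $z$ and all $s\ne s'$.

**(F2)** Sample paths are continuously differentiable. By the Borell–TIS inequality, the variable
$$\Lambda(f)=\max_s\big(\|f(s,\cdot)\|_\infty+\operatorname{Lip}f(s,\cdot)\big)$$
satisfies $\Pr\{\Lambda(f)>u\}\le Ce^{-cu^2}$.

**(F3)** In the Matérn case, $\varphi(\omega)\asymp(1+|\omega|)^{-2\nu-d-1}$. The reproducing kernel Hilbert space (RKHS) of $k_0$ is the Sobolev space $H^{\nu+(d+1)/2}(\mathbb R^{1+d})$, with an equivalent norm.

The next lemma combines the partitioning idea of Janz et al. (2020) with the projection idea of Vakili et al. (2021).

**Lemma 3.** *Let $k_0$ be Matérn, let $s\in S$, and let $Q\subseteq Z$ be a cube of side $h$. For any set $A$ of rounds with $x_t\in\{s\}\times Q$,*

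$$\sum_{t\in A}\sigma_{t-1}^2(x_t)\le C\big(\log T+|A|h^{2\nu}\big).$$

*Proof.* Fix $x_0\in\{s\}\times Q$, and represent $k_0$ by the features $\omega\mapsto e^{i\omega\cdot(x-x_0)}$ in $L^2(\varphi)$. Approximate each feature by its Taylor polynomial of degree $q=\lfloor\nu\rfloor$ on $|\omega|\le1/h$, and by zero elsewhere. By (F3) and $q+1>\nu$, the squared error for $x\in\{s\}\times Q$ is at most

$$C\int_{|\omega|\le1/h}(h|\omega|)^{2q+2}\varphi(\omega)\,d\omega+\int_{|\omega|>1/h}\varphi(\omega)\,d\omega\le Ch^{2\nu}.$$

The approximations lie in a subspace of bounded dimension. Project onto it, and include $k_{lin}$ in the projected part. This splits the kernel matrix of $(x_t)_{t\in A}$ as $K_A=K'+K''$. Both parts are positive semidefinite, with $\operatorname{rank}K'\le C$, $\operatorname{tr}K'\le T$ and $\operatorname{tr}K''\le C|A|h^{2\nu}$. By concavity of $\log\det$,

$$\log\det(I+\sigma^{-2}K_A)\le\log\det(I+\sigma^{-2}K')+\sigma^{-2}\operatorname{tr}K''\le C(\log T+|A|h^{2\nu}).$$

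Let $v_t$ be the posterior variance at $x_t$ computed from the earlier points of $A$ only. Then $\sigma_{t-1}^2(x_t)\le v_t\le1$, and

$$\log\det(I+\sigma^{-2}K_A)=\sum_{t\in A}\log(1+\sigma^{-2}v_t)\ge\log(1+\sigma^{-2})\sum_{t\in A}v_t.$$

These inequalities are deterministic, so $A$ may depend on the entire run. □

Let $\mathcal G$ be the intersection of $\mathcal E$ with $\{\Lambda(f)\le C\sqrt{\log T}\}$, where $C$ is chosen so that $\Pr(\mathcal G^c)\le2T^{-2}$. Since $R_T\le2T\Lambda(f)$, Cauchy–Schwarz gives $\mathbb E[R_T\mathbf 1_{\mathcal G^c}]\le C$. Let $N(\varepsilon)$ count the rounds with $\varepsilon/2<r_t\le\varepsilon$.

**Lemma 4.** *Uniformly over schedules and $\varepsilon\in(0,1]$, we have $\mathbb E[N(\varepsilon)\mathbf 1_{\mathcal G}]=\tilde O(\varepsilon^{-p-1})$. On $\mathcal G$, the rounds with $r_t>1$ have total regret $\tilde O(1)$.*

*Proof.* In the SE case, $\gamma_T$ is polylogarithmic. This follows from Theorem 5 of Srinivas et al. (2012) and subadditivity of information gain in the kernel. Both claims then follow from the bound on $\sum_t r_t^2$.

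In the Matérn case, partition $Z$ into cubes of side
$$h=1/\big\lceil(A_0\beta_T^{1/2}/\varepsilon)^{1/\nu}\big\rceil,$$
where $A_0$ is a large constant. Suppose that $n$ rounds with $r_t>\varepsilon/2$ use a given treatment in a given cube. On $\mathcal E$, Lemmas 1 and 3 give

$$\frac{n\varepsilon^2}{16\beta_T}\le C\log T+\frac{Cn\varepsilon^2}{A_0^2\beta_T}.$$

For large $A_0$, it follows that

$$n\le C\beta_T\varepsilon^{-2}\log T.\tag{2}$$

At $\varepsilon=1$ there are $\tilde O(1)$ cubes, and every round costs $O(\sqrt{\log T})$ on $\mathcal G$. This proves the second claim.

Now suppose that a cube contains a round counted by $N(\varepsilon)$. Then the rewards of two distinct treatments differ by at most $\varepsilon$ somewhere in it. On $\mathcal G$, they differ at its center by at most

$$\varepsilon+Ch\sqrt{\log T}\le Ch\sqrt{\log T},$$

where we used $\varepsilon\le C\beta_T^{1/2}h^\nu$ and $\nu>1$. The center is deterministic. By (F1) and a union bound over pairs, such a near tie has probability at most $Ch\sqrt{\log T}$.

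The expected number of cubes that contribute on $\mathcal G$ is therefore $\tilde O(h^{1-d})=\tilde O(\varepsilon^{1-p})$. Multiplying by (2) and by $|S|$ proves the first claim. □

For every schedule, $N(\varepsilon)\le T$. With exogenous contexts, $z_t$ is independent of $f$, so (F1) and a union bound give $\mathbb EN(\varepsilon)\le CT\varepsilon$. Put $j=1$ in the general case and $j=2$ in the exogenous case. Then

$$\varepsilon\,\mathbb E[N(\varepsilon)\mathbf 1_{\mathcal G}]=\tilde O\big(\min\{T\varepsilon^j,\varepsilon^{-p}\}\big)=\tilde O\big(T^{p/(p+j)}\big).$$

Sum over the $O(\log T)$ dyadic values $\varepsilon\in[1/T,1]$. Rounds with $r_t\le1/T$ cost at most $1$ in total, and Lemma 4 covers those with $r_t>1$. □

### 4.4. Proof of Theorem 3

Fix distinct treatments $a,b$, and write $D(z)=f(b,z)-f(a,z)$. Let $\mathcal H$ be the RKHS of $k$ on $X$, with norm $\|\cdot\|$.

**Lemma 5.** *The space $\mathcal H$ contains the following functions, each smooth in the context and zero at every treatment other than $b$.*

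*(i) A function $\psi_0$ with $1\le\psi_0(b,\cdot)\le\kappa$ on $Z$, for a constant $\kappa$.*

*(ii) In the Matérn case, for every $z\in Z$ and all sufficiently small $h$, a function $\psi_{z,h}$ with values in $[0,1]$ and $\|\psi_{z,h}\|\le Ch^{-\nu}$. It satisfies $\psi_{z,h}(b,z')=1$ when $\|z'-z\|_\infty\le h/4$, and $\psi_{z,h}(b,z')=0$ when $\|z'-z\|_\infty\ge h/2$.*

*Proof.* Restricting a kernel to $X$ and adding $k_{lin}$ do not increase RKHS norms, so it suffices to work with $k_0$.

For (ii), take a smooth $\chi:\mathbb R^{1+d}\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^{1+d}$ and is supported in $(-\frac12,\frac12)^{1+d}$. Put $\psi_{z,h}(x)=\chi((x-(b,z))/h)$, with $h$ smaller than the spacing of $S$. The norm bound follows from (F3) by scaling.

For (i), a smooth cutoff works in the Matérn case. The SE kernel factors as $k_S(s,s')k_Z(z,z')$, with $k_S$ an invertible matrix. Its RKHS therefore contains $\mathbf 1\{s=b\}k_Z(z,0)$, which we rescale. □

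For $\psi\in\mathcal H$, Cauchy–Schwarz gives $\psi\otimes\psi\preceq\|\psi\|^2k$ in the positive semidefinite order. Whenever $\varepsilon\|\psi\|\le1$, we can therefore realize the prior as

$$f=g+\varepsilon\xi\psi,\qquad g\sim GP(0,k-\varepsilon^2\psi\otimes\psi),\qquad\xi\sim\mathcal N(0,1),\tag{3}$$

with $g$ and $\xi$ independent. Write $G(z)=g(b,z)-g(a,z)$, and let $e_1$ be the first coordinate vector of $Z$. We first show that $G$ crosses zero on a short segment with probability at least proportional to its length.

**Lemma 6.** *There are constants $c_0,\ell_0\in(0,1)$ and $\Lambda_0$ with the following property. Let $\psi$ be as in Lemma 5, with $\varepsilon\|\psi\|\le1/2$. If $z$ and $z'=z+\ell e_1$ lie in $Z$ and $0<\ell\le\ell_0$, then*

$$\Pr\{G(z)\le-c_0\ell,\ \ G(z')>0,\ \ \operatorname{Lip}G\le\Lambda_0\}\ge c_0\ell.$$

*Proof.* The covariance of $g$ lies between $\frac34k$ and $k$. Hence $v=\operatorname{Var}G(z)$ lies in $[\frac34\rho^2,4]$. Since $g=\mathbb E[f\mid g]$, Jensen's inequality and (F2) give $\mathbb E(\operatorname{Lip}G)^2\le C$.

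Put $\alpha(w)=\operatorname{Cov}(G(w),G(z))/v$ and $G^\circ=G-\alpha\,G(z)$. The process $G^\circ$ is independent of $G(z)$. Cauchy–Schwarz gives $\operatorname{Lip}\alpha\le C$, and so $\mathbb E\operatorname{Lip}G^\circ\le C$. Since $\alpha(z)=1$, we have $|\alpha(z')|\le2$ when $\ell_0$ is small.

Let $\Gamma(\ell)$ be the covariance of the treatment difference at lag $\ell e_1$ under $k_0$ alone. Write $\omega_0$ for the frequency of the treatment coordinate. Because $\varphi>0$,

$$\Gamma(0)-\Gamma(\ell)=\int(1-\cos\ell\omega_1)\,|e^{ib\omega_0}-e^{ia\omega_0}|^2\varphi(\omega)\,d\omega\ge c\ell^2.$$

For small $\ell_0$ we also have $\Gamma(\ell)\ge0$. The covariance of $g$ dominates $\frac34k_0$, so

$$\operatorname{Var}G^\circ(z')=\min_{u\in\mathbb R}\operatorname{Var}\big(G(z')-uG(z)\big)\ge\frac34\Big(\Gamma(0)-\frac{\Gamma(\ell)^2}{\Gamma(0)}\Big)\ge c\ell^2.$$

Thus there is a constant $\lambda>0$ with $\Pr\{G^\circ(z')\ge5\lambda\ell\}\ge1/3$. By Markov's inequality, this event and $\{\operatorname{Lip}G^\circ\le C\}$ hold together with probability at least $1/6$, for a large $C$.

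Independently, $G(z)\in[-2\lambda\ell,-\lambda\ell]$ with probability at least $c\ell$. On the intersection of these events, $G(z')\ge\lambda\ell$ and $\operatorname{Lip}G\le C$. □

A *sweep of length $\ell$ with $n$ steps* is a block of $n+1$ consecutive rounds with $S_t=\{a,b\}$ and contexts $z+(i\ell/n)e_1$, in the order $i=0,\dots,n$.

**Lemma 7.** *Consider a sweep in a fixed schedule, and let $\psi$ be as in Lemma 5. Suppose that $1\le\psi(b,z_t)\le\kappa$ during the sweep, and that $\psi$ vanishes at all admissible pairs of all other rounds. If*

$$\ell\le\ell_0,\qquad \varepsilon\le\min\Big\{c_0\ell,\frac1{2\|\psi\|}\Big\},\qquad n\ge\frac{4\Lambda_0\ell}{\varepsilon^3},$$

*then every policy incurs regret at least $1/\varepsilon$ during the sweep with probability at least $c_1\ell$, for a constant $c_1>0$.*

*Proof.* Use (3), and condition on any $g$ in the event of Lemma 6. Let $m=\lceil\varepsilon^{-2}\rceil\le2\varepsilon^{-2}$. Let $\tau$ be the first round of the sweep with $G(z_\tau)>0$. Call the rounds of the sweep before $\tau$ *early*. They are determined by $g$.

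In one step, $G$ changes by at most $\Lambda_0\ell/n\le\varepsilon^3/4$. Hence $G>-\varepsilon$ at every round of the sweep within $2m$ steps of $\tau$. At the start of the sweep, $G\le-\varepsilon$. There are therefore more than $2m$ early rounds, and $-\varepsilon<G\le0$ in the last $2m$ of them.

Let $E$ be the event that $b$ is given in at least $m$ early rounds.

- If $\xi\le-2$, then $D\le-2\varepsilon$ in all early rounds. On $E$, the regret is at least $2m\varepsilon$.
- If $\xi\ge2$, then $D\ge\varepsilon$ in the last $2m$ early rounds. On $E^c$, the regret is at least $m\varepsilon$.

In both cases the regret is at least $1/\varepsilon$.

Stop the history after the $m$-th use of $b$ in the sweep or after round $\tau-1$, whichever comes first. The stopped history determines $E$. Let $P_u$ be its law given $g$ and $\xi=u$. At most $m$ of its observations have a mean that depends on $\xi$. For $u\in[2,3]$, the chain rule for relative entropy gives

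$$\mathrm{KL}(P_{-u},P_u)\le m\,\frac{(2u\varepsilon\kappa)^2}{2\sigma^2}\le\frac{36\kappa^2}{\sigma^2}.$$

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Thus $P_{-u}(E)+P_u(E^c)\ge c$.

Integrate over $u\in[2,3]$ against the symmetric density of $\xi$. Given $g$, the regret is at least $1/\varepsilon$ with probability at least a positive constant. Lemma 6 supplies the factor $c_0\ell$. □

*Part (b).* Use one sweep with $n=T-1$, $\ell=\delta/c_1$ and $\psi=\psi_0$. Put $\varepsilon=(4\Lambda_0\ell/n)^{1/3}$. The conditions of Lemma 7 hold when $CT^{-1/2}\le\delta\le c$ and $T$ is large. The claim follows because $1/\varepsilon\ge c(T/\delta)^{1/3}$.

*Part (a).* In the SE case, take a constant $\delta$ in part (b).

In the Matérn case, divide $Z$ into $J^d$ cubes of side $h=1/J$. From the center $z$ of each cube, run a sweep of length $\ell=h/4$. The function $\psi_{z,h}(b,\cdot)$ equals $1$ on this sweep and vanishes on all the others.

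Set $\varepsilon=ch^\nu$ with $c$ small, and let $n=\lceil4\Lambda_0\ell/\varepsilon^3\rceil$. Since $\nu>1$, Lemma 7 applies to every sweep when $J$ is large. The sweeps use at most $CJ^{3\nu+d-1}$ rounds, so we can take $J\asymp T^{1/(3\nu+d-1)}$. Admit only $a$ in the remaining rounds. Summing over the sweeps gives

$$\mathbb ER_T\ge J^d\,\frac{c_1\ell}{\varepsilon}\ge cJ^{\nu+d-1}\ge cT^{p/(p+2)}.\qquad\square$$

### 4.5. Proof of Theorem 4

Both parts use one rule, which admits $b$ only when the posterior regards it as nearly tied with $a$. Let $M_t(z)$ and $V_t(z)$ be the posterior mean and variance of $D(z)$ before round $t$. Write contexts as $z=(u,w)$, with $u\in[0,1]$ and $w\in[0,1]^{d-1}$.

The schedule starts with a warm-up of $2m_0$ rounds with i.i.d. uniform contexts. Only $a$ is admissible in the first $m_0$ rounds, and only $b$ in the next $m_0$.

**Lemma 8.** *There are constants $m_0$, $\Lambda_1$ and $q_0>0$ such that, for every continuation of the schedule, every policy, every $t>2m_0$ and every $w$, the event*

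$$F_{t,w}=\{M_t(0,w)\le-1,\ \ M_t(1,w)\ge1,\ \ \operatorname{Lip}M_t\le\Lambda_1\}$$

*has probability at least $2q_0$.*

*Proof.* The pair $(D(0,w),D(1,w))$ is a nondegenerate Gaussian vector, with covariance continuous in $w$. By compactness, there is $q_0>0$ such that
$$\Pr\{D(0,w)\le-2,\ D(1,w)\ge2\}\ge4q_0\quad\text{for all }w.$$

For $s\in\{a,b\}$, estimate $f(s,z)$ by averaging the warm-up observations of $s$ within distance $r$ of $z$, or by zero if there are none. By (F2), the mean squared error is at most $Cr^2+o(1)$ as $m_0\to\infty$, uniformly in $z$. The posterior mean has no larger mean squared error. Choosing first $r$ and then $m_0$, we obtain $\mathbb E(M_t(z)-D(z))^2\le q_0/2$ for all $z$ and all $t>2m_0$.

The probability that $|M_t-D|>1$ at either endpoint is thus at most $q_0$. Jensen's inequality gives $\mathbb E\operatorname{Lip}M_t\le\mathbb E\operatorname{Lip}D\le C$. Hence $\Pr\{\operatorname{Lip}M_t>\Lambda_1\}\le q_0$ for a large $\Lambda_1$. □

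Next we define *columns*. In the Matérn case, let $h=1/J$ for a large integer $J$, and put $\varepsilon=h^\nu$. Divide $[0,1]^{d-1}$ into cubes of side $h$, and shrink each about its center to side $h/2$. A column is the product of $[0,1]$ with a shrunken cube. When $d=1$, the only column is $Z$. In the SE case, let $\varepsilon$ be small and again use the single column $Z$.

In all cases, there are $\varepsilon^{1-p}$ columns, each of volume at least $c\varepsilon^{p-1}$.

Let $m=\lceil\varepsilon^{-2}\rceil$. After the warm-up, call round $t$ *contested* if $|M_t(z_t)|\le\varepsilon$ and $z_t$ lies in a column with fewer than $m$ earlier contested rounds. Set $S_t=\{a,b\}$ in contested rounds, and $S_t=\{a\}$ otherwise.

**Lemma 9.** *If $N$ is the number of contested rounds, then every policy has $\mathbb ER_T\ge c\varepsilon\,\mathbb EN$.*

*Proof.* Let $\psi$ be any function from Lemma 5. Apply (3) with $1/\|\psi\|$ in place of $\varepsilon$, and reveal $g$ to the learner. This can only decrease the posterior variance, and it leaves one unknown Gaussian coefficient. Hence

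$$V_t(z)\ge\frac{\psi(b,z)^2}{\|\psi\|^2+\sigma^{-2}\sum_{i<t}\psi(x_i)^2}.\tag{4}$$

This is a deterministic inequality in the design points, so we may choose $\psi$ after seeing them.

In a contested round, take $\psi=\psi_{z_t,h}$ in the Matérn case and $\psi=\psi_0$ in the SE case. Distinct columns are at least $h/2$ apart in the maximum norm. Also, $b$ is used only in the warm-up and in contested rounds. The sum in (4) therefore has at most $m_0+m$ nonzero terms. Since $\|\psi\|\le C/\varepsilon$, we obtain $V_t(z_t)\ge c\varepsilon^2$.

The regret of this round is $D(z_t)^+$ or $(-D(z_t))^+$, according to the treatment chosen. Conditionally, $D(z_t)$ is Gaussian with mean in $[-\varepsilon,\varepsilon]$ and standard deviation at least $c\varepsilon$. Both choices therefore have conditional expected regret at least $c'\varepsilon$. □

It remains to arrange that every column has at least $c\varepsilon^{-2}$ contested rounds in expectation. Lemma 9 then gives

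$$\mathbb ER_T\ge c\,\varepsilon\cdot\varepsilon^{1-p}\cdot\varepsilon^{-2}=c\varepsilon^{-p}.\tag{5}$$

*Part (a).* Devote $m$ rounds to each column. In each of them, let $z_t$ be the first minimizer of $|M_t|$ on the column's central line $[0,1]\times\{w\}$. On $F_{t,w}$ this minimum is zero, so the round is contested with probability at least $2q_0$.

The construction uses at most $C\varepsilon^{-p-1}$ rounds, after which we admit only $a$. Choosing $\varepsilon\asymp T^{-1/(p+1)}$ in (5) proves the claim.

*Part (b).* Let all contexts be i.i.d. uniform, and choose $\varepsilon\asymp T^{-1/(p+2)}$. Fix a column, and let $N'$ be its final number of contested rounds. If $\Pr\{N'=m\}\ge q_0$, then $\mathbb EN'\ge q_0m$, as required.

Otherwise, fix $t>2m_0$ and $w$ in the base of the column. With probability at least $q_0$, the event $F_{t,w}$ holds and the column has had fewer than $m$ contested rounds before $t$. On $F_{t,w}$, the set $\{u:|M_t(u,w)|\le\varepsilon\}$ has length at least $2\varepsilon/\Lambda_1$.

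The context $z_t$ is independent of the past. Integrating over $w$ shows that round $t$ is contested in this column with probability at least $c\varepsilon\cdot\varepsilon^{p-1}$. Hence $\mathbb EN'\ge c(T-2m_0)\varepsilon^p\ge c\varepsilon^{-2}$, and (5) completes the proof. □

## 5. Implications for Dose Recommendation

### 5.1. The Bolus Insulin Model

The simulations of Celik and Tekin (2021) use a finite dose grid and the sum of a Matérn-$5/2$ kernel and a linear kernel. Two context coordinates vary: carbohydrate intake and fasting blood glucose. After rescaling, this prior satisfies Assumption 1 with $d=2$.

The earlier bound has exponent $9/14\approx0.64$. The optimal exponent is $7/17\approx0.41$ for the fixed context sequences of their analysis. It is $7/12\approx0.58$ when contexts may depend on earlier responses, as fasting glucose can. The same algorithm attains both without being told which case applies.

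### 5.2. Limitations and Future Research Directions

**Fine dose grids.** Our exponents concern a fixed treatment set and a growing horizon. The constants deteriorate as neighboring doses become similar. For example, Theorem 1 improves on $\sqrt{TB}$ only when $T>64B(L/\delta)^2$. We have run no simulations and make no claim about clinical horizons.

**The prior.** The upper bounds use the prior to make near ties rare. They are not guarantees for each individual reward function.

**Other schedules.** The admissible sets in Theorem 4(b) react to the data. We have not determined the optimal exponent when contexts are i.i.d. and the admissible sets follow a predetermined, time-varying guideline.

## 6. Conclusion

We determined the optimal Bayesian regret of volatile contextual GP bandits with finitely many treatments, up to logarithmic factors, for SE kernels and Matérn kernels with $\nu>1$. The regret is governed by the $(d-1)$-dimensional set of ties between treatments. Exogenous contexts lower the exponent from $p/(p+1)$ to $p/(p+2)$, and slow drift across the ties prevents any further improvement. VCGP-UCB attains both rates.
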